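# Minimax Fractal Regression with Unknown Nonlinear Contractions by Iterated Perturbation of the Nadaraya–Watson Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** A fractal interpolation function is generated by horizontal contractions, vertical scaling functions, a seed function, and a base function. We study its estimation from $n$ noisy samples when all of these are unknown. The contractions may be nonlinear and have Hölder smoothness $r>1$. The other functions have smoothness $\beta<r$, and the scaling functions do not vanish. For Gaussian noise and a random design whose density is bounded above and away from zero, we prove that the minimax mean squared error near every such system has the exact order $n^{-2\beta/(2\beta+1)}+n^{-(1-\theta)}$, where $\theta$ is determined by two nested pressure equations. An iterated fractal perturbation of the Nadaraya–Watson estimator attains this order in polynomially many operations. It requires only upper bounds for $r$, the noise level, and the size of the regression function. If the roughness exponent of the system is below $b=\min\{\beta,1\}$ and the function is not $b$-Hölder, then the Nadaraya–Watson estimator with a standard Lipschitz kernel and any deterministic bandwidth in $(0,1]$ is slower by a power of $n$.

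**Keywords:** Nadaraya–Watson estimator; fractal interpolation; minimax rate; topological pressure; curve fitting

## 1. Introduction

How accurately a curve can be recovered from noisy measurements depends on what is known about its structure. The usual assumption is smoothness, which gives weak guarantees for irregular curves. An irregular curve may nevertheless be produced by a smooth rule repeated at every scale, and one can then try to learn the rule.

Kernel regression is well understood under smoothness assumptions. For Hölder functions of exponent $\beta$, the minimax mean squared error has the order $n^{-2\beta/(2\beta+1)}$, and the Nadaraya–Watson estimator attains it when $\beta\le1$. See [1,2]. Rates for compositions of smooth functions were obtained in [3,4].

Fractal interpolation functions (FIFs) go back to Barnsley [5]. They were treated as perturbations of a given function in [6], and variable scalings were studied in [7]. For their dimensions, multifractal properties, and regularity dichotomies, see [8–11]. Methods for fitting affine FIFs appear in [12,13], and exact optimal fractal coding is NP-hard [14]. Chen [15] showed that neural networks can estimate certain functions of the Takagi class at an essentially parametric rate. In that class the horizontal maps are fixed. Luor and Liu [16] proposed a fractal perturbation of the Nadaraya–Watson estimator. Their construction allows arbitrary horizontal homeomorphisms, but these maps and the scaling factors are prescribed, and their error bound tends to a positive constant as the sample grows.

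Our purpose is to decide whether a fractal perturbation learned from the data improves on the kernel estimator, and to find the best possible improvement. We take unknown horizontal contractions of smoothness $r>1$, with unknown seed, base, and nonvanishing scaling functions of smoothness $\beta<r$. In model (3) below with Gaussian noise, Theorem 3 shows that the minimax risk near any such system has the order

$$n^{-2\beta/(2\beta+1)}+n^{-(1-\theta)},\tag{1}$$

with no logarithmic factor. Near a system with affine contractions of ratios $a_i$ and constant scalings $s_i$, the exponent is found by solving, in turn,

$$\sum_i s_i^2a_i^{1-2\gamma}=1,\qquad \sum_i\left(s_i^2a_i^{1+2\gamma(r-1)}\right)^{\theta}=1.\tag{2}$$

In general, the sums are replaced by pressures. The second term of (1) is the cost of learning the horizontal maps, and it dominates exactly when $\theta>1/(2\beta+1)$. Theorem 2 gives an adaptive, polynomial-time estimator that attains (1), with an oracle inequality for regression functions that are not FIFs. Theorem 1 shows that, if $\gamma<b=\min\{\beta,1\}$ and the FIF is not $b$-Hölder, no deterministic bandwidth brings the standard Nadaraya–Watson estimator below the larger order $n^{-2\gamma/(2\gamma+1)}$.

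Several of our tools have earlier sources. Adaptive partitions and their coding come from [17,18], and their connection with multifractal spectra is developed in [19]. Equations resembling the second one in (2) describe quantization dimensions [20]. We use complexity regularization [21] and dynamic programming on dyadic trees [22]. Repeated refitting of fractal image codes was proposed in [23], and compositions of varying fractal operators were studied in [24]. To our knowledge, the rate (1) and a statistical guarantee of this kind for repeated refitting are new.

Throughout, $I=[0,1]$ and $\|\cdot\|$ is the norm of $L^2(I)$. For $a>0$, let $\mathcal H^a$ be the space of functions whose derivative of order $k=\lceil a\rceil-1$ is Hölder of exponent $a-k$, with its usual norm. Thus $\mathcal H^1$ consists of the Lipschitz functions. We observe independent, identically distributed pairs

$$(X_j,Y_j),\qquad Y_j=m(X_j)+\epsilon_j,\qquad j=1,\dots,n.\tag{3}$$

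Here $X_j$ has an unknown density on $I$ with values in $[A^{-1},A]$, and $\mathbf E[e^{x\epsilon_j}\mid X_j]\le e^{\sigma^2x^2/2}$ for all real $x$. By *Gaussian noise* we mean that $\epsilon_j$ is $N(0,\sigma^2)$, $\sigma>0$, and independent of $X_j$.

## 2. Fractal Interpolation Functions and Their Exponents

In this section, we define $\gamma$ and $\theta$ and relate them to the oscillations of a FIF. Fix $N\ge2$, $r>1$, and $0<\beta<r$, and put $b=\min\{\beta,1\}$. Note that $\beta/r<b$.

**Definition 1.** *A system $\mathbf S$ consists of knots $0=t_0<\dots<t_N=1$, increasing bijections $L_i:I\to I_i=[t_{i-1},t_i]$ in $\mathcal H^r$, and functions $s_1,\dots,s_N,u,p\in\mathcal H^\beta$. We require $0<L_i'<1$ and $0<|s_i|<1$ on $I$, together with $p(0)=u(0)$ and $p(1)=u(1)$. We write $\mathbf S\in\Sigma(A)$ if all these Hölder norms are at most $A$ and all $L_i'$ and $|s_i|$ take values in $[A^{-1},1-A^{-1}]$.*

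Every system belongs to some $\Sigma(A)$. By the contraction principle (see [7,16]), there is a unique continuous function $f=f_{\mathbf S}$ such that

$$f\circ L_i=s_if+q_i,\qquad q_i=u\circ L_i-s_ip,\qquad i=1,\dots,N.\tag{4}$$

This is the FIF with seed $u$ and base $p$. It satisfies $f(t_i)=u(t_i)$, and $\|f\|_\infty$ is bounded on $\Sigma(A)$.

Positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $N,r,\beta,A$ and fixed auxiliary parameters. In Lemma 4 and Sections 3 and 5, they may also depend on the system.

For a word $w=i_1\cdots i_k$, put $L_w=L_{i_1}\circ\dots\circ L_{i_k}$, $I_w=L_w(I)$, and $a_w=|I_w|$. Let $w^-$ be $w$ without its last letter. The empty word corresponds to the identity map. Define $s_\emptyset=1$, $s_{vw}=(s_v\circ L_w)s_w$, and $\lambda_w=\|s_w\|_\infty$. Iteration of (4) gives

$$f\circ L_w=s_wf+q_w,\qquad q_w=\sum_{w=viz}(s_v\circ L_{iz})(q_i\circ L_z),\tag{5}$$

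where $i$ is a letter and $v,z$ are possibly empty words.

The functions $\log L_w'$ and $\log|s_w|$ are sums of Hölder functions composed with geometrically contracting maps. Their Hölder seminorms, of exponents $\min\{r-1,1\}$ and $b$ respectively, are therefore bounded independently of $w$. Hence there is a constant $D\ge1$ such that

$$D^{-1}a_w\le L_w'\le Da_w,\qquad |s_w|\ge D^{-1}\lambda_w,\qquad |s_w(x)-s_w(y)|\le D\lambda_w|x-y|^b.\tag{6}$$

In particular, $a_{vw}\asymp a_va_w$ and $\lambda_{vw}\asymp\lambda_v\lambda_w$. Both $a_w$ and $\lambda_w$ lie between $A^{-|w|}$ and $(1-A^{-1})^{|w|}$.

By Fekete's lemma, the pressure

$$\mathcal P(x,y)=\lim_{k\to\infty}\frac1k\log\sum_{|w|=k}\lambda_w^xa_w^y$$

exists, and the sum is $\asymp e^{k\mathcal P(x,y)}$, uniformly for bounded $(x,y)$. The function $\mathcal P$ is convex and decreases at least linearly in each variable. Moreover, $\mathcal P(0,0)=\log N$ and $\mathcal P(0,1)=0$.

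**Definition 2.** *The roughness exponent $\gamma>0$ and the number $\theta>0$ are the unique solutions of*

$$\mathcal P(2,1-2\gamma)=0,\qquad \mathcal P\big(2\theta,\ \theta(1+2\gamma(r-1))\big)=0.\tag{7}$$

*We put $\theta_*=\max\{\theta,1/(2\beta+1)\}$.*

Thus (1) has the order $n^{\theta_*-1}$. If $0<g\le\gamma$ and $x=1/(1+2rg)$, convexity gives

$$\mathcal P\big(2x,\ x(1+2g(r-1))\big)\le x\mathcal P(2,1-2g)+(1-x)\mathcal P(0,1)\le0.\tag{8}$$

In particular, $\theta\le1/(1+2r\gamma)$.

A *section* is a finite set of words containing exactly one prefix of every infinite sequence of letters. Its intervals $I_w$ tile $I$. For $0<\delta<1$, the set $\mathcal C(\delta)=\{w:a_w\le\delta<a_{w^-}\}$ is a section on which $a_w\asymp\delta$.

**Lemma 1.** *If $\mathcal P(x,y)\le0$, then $\sum_{w\in\mathcal W}\lambda_w^xa_w^y\lesssim1$ for every prefix-free set $\mathcal W$. If $\mathcal P(x,y)=0$ and $\mathcal W$ is a section, the sum is $\asymp1$.*

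**Proof.** By decreasing $y$, we may assume that $\mathcal P(x,y)=0$. We may also assume that $\mathcal W$ is finite. Take $k$ larger than all its word lengths. The sum of $\lambda_v^xa_v^y$ over all words $v$ of length $k$ is $\asymp1$, and the sum over those beginning with $w$ is $\asymp\lambda_w^xa_w^y$. Summing over $w\in\mathcal W$ proves both assertions. □

By (7), we obtain

$$\sum_{w\in\mathcal C(\delta)}a_w\lambda_w^2\asymp\delta^{2\gamma}.\tag{9}$$

We will also use the following observation. If the values of $a_w$ on a set of words lie within a fixed ratio, then every chain of prefixes in that set has bounded length. The set is therefore a union of boundedly many prefix-free sets. The same holds with $a_w$ replaced by $\lambda_w^2a_w^y$, $y\ge1$.

**Lemma 2.** *Let $0<\alpha<b$ and $\Omega_w=\max_{w=vz}\lambda_va_z^\alpha$. Then, for $x,y\in I$,*

$$\big|f(L_wx)-f(L_wy)-s_w(x)(f(x)-f(y))\big|\lesssim\Omega_w|x-y|^b,\tag{10}$$

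*and $\operatorname{osc}(f,I_w)\lesssim\Omega_w$. If $0<g\le\gamma$ and $g<\alpha$, then*

$$\sum_{w\in\mathcal C(\delta)}a_w\Omega_w^2\lesssim\delta^{2g}.\tag{11}$$

*The constants depend on $\alpha$ and $g$ only through lower bounds for $b-\alpha$ and $\alpha-g$.*

**Proof.** The expression in (10) equals $(s_w(x)-s_w(y))f(y)+q_w(x)-q_w(y)$. Its first term is controlled by (6), since $\lambda_w\le\Omega_w$. The summand of $q_w$ in (5) has $b$-Hölder seminorm $\lesssim\lambda_va_{iz}^b\le\Omega_wa_{iz}^{b-\alpha}$, and these bounds are geometrically summable. This proves (10), and the oscillation bound follows.

Next,

$$\sum_{w\in\mathcal C(\delta)}a_w^{1-2g}\Omega_w^2\lesssim\sum_za_z^{1+2(\alpha-g)}\sum_{v:\,vz\in\mathcal C(\delta)}\lambda_v^2a_v^{1-2g}.$$

In the inner sum, $a_v\asymp\delta/a_z$. That sum is bounded by Lemma 1 and the preceding observation. Since $\sum_za_z^y$ converges for $y>1$, we have (11). □

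The next lemma counts the intervals on which a smooth displacement of the horizontal variable can be detected. Except in Lemma 4, we use

$$\begin{gathered}g=\min\{\gamma,\beta/r\},\qquad \alpha=\tfrac12(b+\beta/r),\\ \pi_w=\lambda_w^2a_w^{1+2g(r-1)},\qquad \Pi_w=\pi_w+\Omega_w^2a_w^{1+2\alpha(r-1)}.\end{gathered}\tag{12}$$

**Lemma 3.** *For every $\varepsilon>0$, we have $\#\{w:\Pi_w>\varepsilon\}\lesssim\varepsilon^{-\theta_*}$.*

**Proof.** We have $\mathcal P(2\theta_*,\theta_*(1+2g(r-1)))\le0$. This follows from (7) if $g=\gamma$ and from (8) if $g=\beta/r$. By Lemma 1 and the observation after it, there are at most $C2^{j\theta_*}$ words with $2^{-j-1}<\pi_v\le2^{-j}$. Since $\pi_v\le1$, it follows that $\#\{v:\pi_v>\varepsilon\}\lesssim\varepsilon^{-\theta_*}$ for all $\varepsilon>0$.

Because $\alpha\ge g$, we have $\Pi_w\lesssim\max_{w=vz}\pi_va_z^{1+2\alpha r}$. Therefore

$$\#\{w:\Pi_w>\varepsilon\}\le\sum_z\#\{v:\pi_v>c\varepsilon a_z^{-1-2\alpha r}\}\lesssim\varepsilon^{-\theta_*}\sum_za_z^{\theta_*(1+2\alpha r)}.$$

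The last sum is bounded, since $\theta_*(1+2\alpha r)\ge(1+2\alpha r)/(1+2\beta)>1$. □

For the lower bounds, we need a mean square version of the dichotomies in [8,10,11]. It does not require the pointwise condition $|s_i|>(L_i')^b$. For an interval $J$, write

$$B(h,J,\delta)=\iint_{x,y\in J,\ |x-y|\le\delta}|h(x)-h(y)|^2\,dx\,dy.$$

A change of variables, (6), and (10) give, for any $\alpha\in(0,b)$ and $0<\eta\le1$,

$$B(f,I_w,Da_w\eta)\ge a_w^2\left\{c\lambda_w^2B(f,I,\eta)-C\Omega_w^2\eta^{1+2b}\right\}.\tag{13}$$

**Lemma 4.** *Suppose that $\gamma<b$ and $f\notin\mathcal H^b$. Then $B(f,I,\delta)\asymp\delta^{1+2\gamma}$ for $0<\delta\le1$.*

**Proof.** It suffices to consider small $\delta$. Apply Lemma 2 with $g=\gamma<\alpha<b$. Two points at distance at most $\delta$ are joined by boundedly many consecutive intervals of $\mathcal C(\delta)$. Hence

$$B(f,I,\delta)\lesssim\delta\sum_{w\in\mathcal C(\delta)}a_w\Omega_w^2\lesssim\delta^{1+2\gamma}.$$

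Summing (13) over $\mathcal C(\delta)$ and using (9) and (11), we obtain

$$B(f,I,D\delta\eta)\ge\delta^{1+2\gamma}\{cB(f,I,\eta)-C\eta^{1+2b}\}.$$

If the expression in braces is positive for one $\eta$, the lower bound follows.

Otherwise, $B(f,I,\eta)\lesssim\eta^{1+2b}$ for all $\eta\le1$. Put $V_w=B(f\circ L_w,I,1)$. Then $\sum_{\mathcal C(\delta)}a_wV_w\lesssim\delta^{-1}B(f,I,\delta)\lesssim\delta^{2b}$, and so

$$\sum_{w\in\mathcal C(\delta)}a_w\big(\Omega_w^2+\delta^{2\gamma-2b}V_w\big)\lesssim\delta^{2\gamma}\lesssim\sum_{w\in\mathcal C(\delta)}a_w\lambda_w^2.$$

Thus some $w\in\mathcal C(\delta)$ satisfies $\Omega_w\lesssim\lambda_w$ and $V_w\lesssim\lambda_w^2\delta^{2(b-\gamma)}$. Dividing (10) by $|s_w(x)|$, we find

$$\iint_{I^2}\big(|f(x)-f(y)|-C|x-y|^b\big)_+^2\,dx\,dy\lesssim\delta^{2(b-\gamma)},$$

with $C$ independent of $\delta$. Let $\delta\to0$. Since $f$ is continuous, we get $f\in\mathcal H^b$, a contradiction. □

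## 3. The Error of the Nadaraya–Watson Estimator

In this section, we bound from below the error of kernel smoothing for an individual FIF. Let $\phi$ be a Lipschitz kernel satisfying the condition used in [16]:

$$C_1\mathbf 1_{[-R_0,R_0]}\le\phi\le C_2\mathbf 1_{[-R,R]}$$

for some positive $C_1,C_2,R_0,R$. With the convention $0/0=0$, put

$$\hat m_d(t)=\sum_jW_j(t)Y_j,\qquad W_j(t)=\frac{\phi((t-X_j)/d)}{\sum_k\phi((t-X_k)/d)}.\tag{14}$$

**Theorem 1.** *Let the noise be Gaussian and let $m=f_{\mathbf S}$. Suppose that $\gamma<b$ and $m\notin\mathcal H^b$. Then, for all large $n$,*

$$\inf_{0<d\le1}\mathbf E\|\hat m_d-m\|^2\ge c\,n^{-2\gamma/(2\gamma+1)}.$$

**Proof.** Let $\nu(t)$ be the number of design points within $Rd$ of $t$. If the denominator in (14) is positive, the variance given the design is at least $\sigma^2/\nu(t)$. Otherwise, the squared error is $m(t)^2$. By Jensen's inequality,

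$$\mathbf E\|\hat m_d-m\|^2\ge\int_I\frac{\min\{\sigma^2,m(t)^2\}}{1+\mathbf E\nu(t)}\,dt\ge\frac c{1+nd}.$$

This settles the case $d\le n^{-1/(2\gamma+1)}$.

For larger $d$, divide $I$ into equal cells of length $\asymp d$ and at most $R_0d$. Let $G$ be the event that each cell contains between half and twice its expected number of design points. Chernoff's inequality gives $\mathbf P(G)\ge3/4$ for large $n$, uniformly in $d$.

On $G$, the denominator in (14) and $\nu(t)$ are both $\asymp nd$. The weights are then Lipschitz, with $|W_j'|\lesssim1/(nd^2)$ and $\sum_jW_j'=0$ almost everywhere. Hence the conditional mean $\bar m=\sum_jW_jm(X_j)$ satisfies

$$|\bar m'(t)|^2\lesssim\frac1{nd^3}\sum_{|X_j-t|\le Rd}|m(X_j)-m(t)|^2.$$

Lemma 4 gives $\mathbf E[\mathbf 1_G\|\bar m'\|^2]\lesssim d^{-3}B(m,I,Rd)\lesssim d^{2\gamma-2}$. By Markov's inequality, with probability at least $1/2$, both $G$ and $\|\bar m'\|^2\le Cd^{2\gamma-2}$ hold. In that case,

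$$c\delta^{1+2\gamma}\le2B(\bar m,I,\delta)+2B(m-\bar m,I,\delta)\le C\delta^3d^{2\gamma-2}+16\delta\|m-\bar m\|^2.$$

Take $\delta$ to be a small fixed multiple of $d$. Since $\gamma<1$, we obtain $\|m-\bar m\|^2\ge cd^{2\gamma}$. The conditional risk is at least this squared bias, which proves the theorem. □

## 4. Iterated Fractal Perturbation of the Nadaraya–Watson Estimator

In this section, we construct an estimator with the rate (1). We fit one fractal operator applied to the current estimate, and then repeat with new data. Each fit is additive over subintervals, which makes it computable. One of the candidate operators contracts the error, which makes the iteration converge.

The inputs are $\sigma$, a bound $M\ge\|m\|_\infty$, and an integer $\ell\ge2$. Let $K=\lceil\log_2n\rceil$. A dyadic interval of level $j$ is $J=[k2^{-j},(k+1)2^{-j})$, where the last interval also contains $1$. Its parent is denoted by $J^-$. A *code* $\Gamma$ consists of:

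- two numbers $\hat r,\hat\beta\in\{0,1/K,2/K,\dots,\ell\}$;
- a tree of dyadic intervals with root $I$ and depth at most $K$, in which each node has zero or two children;
- for each node $J$, three polynomials $Z_J^1,Z_J^2,Z_J^3$, each given by $\ell+1$ integer coefficients of modulus at most $n^{\ell+1}$.

Starting from zero above the root, define polynomials of degree at most $\ell$ by

$$\begin{aligned}P_J(t)&=P_{J^-}(t)+2^{-\lceil j\hat r\rceil}Z_J^1(2^jt-k),\\ S_J(t)&=S_{J^-}(t)+2^{-\lceil j\hat\beta\rceil}Z_J^2(2^jt-k),\\ Q_J(t)&=Q_{J^-}(t)+2^{-\lceil j\hat\beta\rceil}Z_J^3(2^jt-k).\end{aligned}\tag{15}$$

Let $[\,\cdot\,]_M$ and $[\,\cdot\,]_I$ denote truncation to $[-M,M]$ and to $I$. The operator of the code is given on each leaf $J$ by

$$(\Phi_\Gamma h)(t)=\big[S_J(t)\,h([P_J(t)]_I)+Q_J(t)\big]_M,\qquad t\in J.$$

The length of the code is

$$\operatorname{len}\Gamma=2\log(\ell K+1)+3\sum_\zeta\log(2+|\zeta|),$$

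where $\zeta$ runs through all coefficients of all $Z_J^i$, including zeros. We have $\sum_{\zeta\in\mathbb Z}(2+|\zeta|)^{-3}<1/2$. By induction on the depth, the sum of $2^{-\#\text{nodes}}$ over all trees is at most $1$. Hence

$$\sum_\Gamma e^{-\operatorname{len}\Gamma}\le1.\tag{16}$$

**Definition 3.** *Take disjoint blocks $\mathcal D_1,\dots,\mathcal D_K$ of the sample, of sizes $n_k=\lfloor n/(2(K-k+1)^2)\rfloor$. Let $\hat m$ be any Nadaraya–Watson estimator computed from the remaining observations, and put $h_0=[\hat m]_M$ and $\kappa=8(\sigma^2+M^2)$. For $k=1,\dots,K$, let $\Gamma_k$ minimize*

$$\sum_{(X,Y)\in\mathcal D_k}\big(Y-\Phi_\Gamma h_{k-1}(X)\big)^2+\kappa\operatorname{len}\Gamma,\tag{17}$$

*with ties broken by a fixed rule, and put $h_k=\Phi_{\Gamma_k}h_{k-1}$. We call $\hat f=h_K$ the iterated fractal perturbation of $\hat m$.*

The next lemma is a standard complexity regularization bound [1,21]. We include its short proof.

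**Lemma 5.** *Suppose that $n_k\ge1$. For every code $\Gamma$,*

$$\mathbf E\big[\|h_k-m\|^2\mid h_{k-1}\big]\le2A^2\|\Phi_\Gamma h_{k-1}-m\|^2+\frac{2A\kappa\operatorname{len}\Gamma}{n_k}.$$

**Proof.** Condition on $h_{k-1}$. Put $d_\Gamma=\Phi_\Gamma h_{k-1}-m$ and $R_\Gamma=\mathbf E\,d_\Gamma(X)^2$. Let $U_\Gamma$ be the sum of $d_\Gamma(X)^2-2\epsilon d_\Gamma(X)$ over $\mathcal D_k$. Since $\kappa\ge8\sigma^2$ and $d_\Gamma^2\le\kappa/2$,

$$\mathbf E\big[e^{-(d_\Gamma^2-2\epsilon d_\Gamma)/\kappa}\mid X\big]\le e^{-3d_\Gamma^2/(4\kappa)}\le1-\frac{d_\Gamma^2}{2\kappa}.$$

Thus $\mathbf E\exp\{(n_kR_\Gamma/2-U_\Gamma)/\kappa\}\le1$. Summing with the weights in (16) and applying Jensen's inequality gives

$$\frac{n_k}2\mathbf ER_{\Gamma_k}\le\mathbf E[U_{\Gamma_k}+\kappa\operatorname{len}\Gamma_k]\le n_kR_\Gamma+\kappa\operatorname{len}\Gamma.$$

The last step uses the minimality of $\Gamma_k$. The bounds on the design density complete the proof. □

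The main step is to find one short code that contracts the error of every input function.

**Lemma 6.** *Let $r\le\ell$ and $\tau>0$. There are $C$ and $n_0$, depending only on $N,r,\beta,A,\ell,M,\tau$, with the following property. For every $\mathbf S\in\Sigma(A)$ and $n\ge n_0$, there is a code $\Gamma$ with $\operatorname{len}\Gamma\le Cn^{\theta_*}$ such that*

$$\|\Phi_\Gamma h-[f]_M\|^2\le\tau\|h-f\|^2+Cn^{\theta_*-1}\tag{18}$$

*for every Borel function $h:I\to[-M,M]$.*

**Proof.** Fix $k_0\ge1$ with $4D(1-A^{-1})^{2k_0}\le\tau$. For $|w|=k_0$, put $T_w=L_w^{-1}$, $S_w^*=s_w\circ T_w$, and $Q_w^*=q_w\circ T_w$. By (5),

$$f=S_w^*\cdot(f\circ T_w)+Q_w^*\quad\text{on }I_w.$$

On $I_w$, the $\mathcal H^r$ norm of $T_w$ and the $\mathcal H^\beta$ norms of $S_w^*$ and $Q_w^*$ are bounded, because $r>\max\{1,\beta\}$.

Call a dyadic interval *regular* if it lies in one of these $I_w$, and *singular* otherwise. Each level has at most $N^{k_0}$ singular intervals, and their ancestors are singular.

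*Step 1: the polynomials.* Choose admissible $\hat r\in[r,r+1/K]$ and $\hat\beta\in[\beta,\beta+1/K]$. The step sizes in (15) then lie in $[|J|^r/4,|J|^r]$ and $[|J|^\beta/4,|J|^\beta]$. We assign polynomials to all dyadic intervals of level at most $K$, and choose the tree afterwards.

For singular $J$, take $Z_J^i=0$. For regular $J\subset I_w$ with midpoint $x_J$, let $T_J$ be the Taylor polynomial of $T_w$ at $x_J$ of degree $\lceil r\rceil-1$. By rounding, choose $Z_J^1$ so that

$$P_J(t)-T_J(t)+2C_0|J|^{r-1}(t-x_J)$$

has coefficients of modulus at most $|J|^r$ in the variable $2^jt-k$. The Taylor and rounding errors have bounds independent of $C_0$. We can therefore fix $C_0$ so large that

$$P_J-T_w=-2C_0|J|^{r-1}(t-x_J)+\Delta_J,\qquad |\Delta_J|\le C_0|J|^r,\quad|\Delta_J'|\le C_0|J|^{r-1}\tag{19}$$

on $\bar J$. Rounding the Taylor polynomials of $S_w^*$ and $Q_w^*$ gives

$$|S_J-S_w^*|+|Q_J-Q_w^*|\lesssim|J|^\beta\quad\text{on }J.\tag{20}$$

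If $J^-$ is regular, (19) and (20) for $J$ and $J^-$ show that the $Z_J^i$ are bounded on $[0,1]$. Their coefficients are then $O(1)$. There are $O(K)$ regular intervals with a singular parent. Their coefficients are $O(n^\ell)$, which is admissible for large $n$.

Call $J$ *fine* if it is regular and $|J|\le n^{-1/(2\beta+1)}$. By (19), $P_J\ge T_w$ at the left endpoint of $J$ and $P_J\le T_w$ at the right endpoint. Also $T_w'\ge1$. For large $n$, every fine interval therefore satisfies

$$P_J'\ge\tfrac12T_w'\ge\frac1{2Da_w}\ \text{ on }J,\qquad P_J(\bar J)\subset T_w(\bar J).\tag{21}$$

*Step 2: the tree.* For fine $J\subset I_w$, put

$$e(J)=\int_J|f(P_J(t))-f(T_w(t))|^2\,dt.$$

Let $\delta=|J|$, and let $\mathcal V_J$ consist of the words $v\in\mathcal C(\delta)$ for which $I_v$ meets $T_w(\bar J)$. This set has bounded size. Conversely, each word $v$ belongs to boundedly many sets $\mathcal V_J$. Indeed, $v\in\mathcal V_J$ forces $|J|\asymp a_v$, and $\bar J$ must meet one of the $N^{k_0}$ intervals $I_{wv}$, each of length at most $a_v$.

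The cells $I_{vz}$ with $v\in\mathcal V_J$ and $z\in\mathcal C(\delta^{r-1})$ tile an interval containing $T_w(\bar J)$, and their lengths are $\asymp\delta^r$. By (19) and (21), the points $P_J(t)$ and $T_w(t)$ are joined by boundedly many consecutive cells. Lemma 2 gives $\operatorname{osc}(f,I_{vz})\lesssim\lambda_v\Omega_z+\Omega_va_z^b$. Using $T_w'\ge1$ and (11), we obtain

$$\begin{aligned}e(J)&\lesssim\sum_{v\in\mathcal V_J}\ \sum_{z\in\mathcal C(\delta^{r-1})}a_va_z\big(\lambda_v^2\Omega_z^2+\Omega_v^2a_z^{2b}\big)\\&\lesssim\sum_{v\in\mathcal V_J}a_v\big(\lambda_v^2\delta^{2g(r-1)}+\Omega_v^2\delta^{2b(r-1)}\big)\lesssim\max_{v\in\mathcal V_J}\Pi_v.\end{aligned}$$

By Lemma 3, at most $Cn^{\theta_*}$ fine intervals satisfy $e(J)>1/n$.

Starting from $I$, split every node of level less than $K$ unless it is fine with $e(J)\le1/n$. The resulting tree has $O(K+n^{1/(2\beta+1)}+n^{\theta_*})=O(n^{\theta_*})$ nodes. By Step 1,

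$$\operatorname{len}\Gamma\lesssim n^{\theta_*}+K\log n\lesssim n^{\theta_*}.$$

*Step 3: the error.* Intervals of level $K$ have length at most $1/n$. Hence the singular leaves contribute $O(1/n)$ to the left side of (18), and every other leaf is fine with $e(J)\lesssim1/n$. On a fine leaf $J\subset I_w$,

$$\begin{aligned}S_Jh(P_J)+Q_J-f={}&S_w^*\cdot(h-f)(P_J)\\&+\big\{S_w^*\cdot(f(P_J)-f(T_w))+(S_J-S_w^*)h(P_J)+Q_J-Q_w^*\big\}.\end{aligned}$$

By (20) and the number of leaves, the term in braces has total square integral $O(n^{\theta_*-1})$. By (21), the images $P_J(J)$ of the leaves in one $I_w$ have disjoint interiors. The first term therefore has total square integral at most

$$\sum_{|w|=k_0}2Da_w\lambda_w^2\|h-f\|^2\le\frac\tau2\|h-f\|^2.$$

Truncation does not increase distances, so (18) follows. □

**Theorem 2.** *Consider model (3) with any Borel function $m$ such that $|m|\le M$. Let $N\ge2$, $1<r\le\ell$, and $0<\beta<r$. There are $C$ and $n_0$, depending only on $N,r,\beta,A,\ell,M,\sigma$, such that for $n\ge n_0$,*

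$$\mathbf E\|\hat f-m\|^2\le C\inf_{\mathbf S\in\Sigma(A)}\left\{\|m-f_{\mathbf S}\|^2+n^{-\frac{2\beta}{2\beta+1}}+n^{-(1-\theta(\mathbf S))}\right\}.\tag{22}$$

*The estimator does not use $N,r,\beta,A$, or the knots. It can be computed with $n^{O(\ell^2)}$ arithmetic operations, comparisons, and kernel evaluations.*

**Proof.** Fix $\mathbf S$, and take the code $\Gamma$ of Lemma 6 with $\tau=1/(16A^2)$. Put $\Lambda=\|m-f\|^2+n^{\theta_*-1}$. Since $\|[f]_M-m\|\le\|f-m\|$, (18) implies

$$\|\Phi_\Gamma h-m\|^2\le4\tau\|h-m\|^2+C\Lambda.$$

Let $e_k=\mathbf E\|h_k-m\|^2$. For large $n$, we have $n_k\ge n/(4(K-k+1)^2)$ for all $k$. Lemma 5 then gives

$$e_k\le\tfrac12e_{k-1}+C(K-k+1)^2\Lambda.$$

Hence

$$e_K\le4M^22^{-K}+C\Lambda\sum_{j\ge0}2^{-j}(j+1)^2\lesssim\Lambda,$$

which proves (22).

To minimize (17), first fix $\hat r$ and $\hat\beta$. In the variable $t$, the coefficients of the polynomials in (15) belong to $2^{-\ell K}\mathbb Z$ and have modulus $n^{O(\ell)}$. Thus there are $n^{O(\ell^2)}$ possible triples $(P_J,S_J,Q_J)$.

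For each dyadic $J$ and each possible triple at its parent, compute the least contribution to (17) from a subtree rooted at $J$. This is a minimum over $(Z_J^1,Z_J^2,Z_J^3)$ and over the decision to stop or split. Besides the penalty at $J$, stopping costs the residual sum on $J$, while splitting costs the two values already computed for the children. There are $O(n)$ intervals, and one value of $h_{k-1}$ requires $k-1$ operator steps and one value of $\hat m$. Repeating for all $\hat r,\hat\beta$, and $k$ gives the stated cost. □

If $\gamma<b$, then $\theta_*<1/(2\gamma+1)$ by (8). For every function covered by Theorem 1, the estimator $\hat f$ with $\ell\ge r$ therefore improves on the best deterministic bandwidth by a power of $n$.

No loss in rate occurs for ordinary Hölder functions. Any $m\in\mathcal H^\beta$ is the FIF with $u=p=m$, two affine maps of ratio $1/2$, and $s_i=1/2$. Here $\gamma=1$, so (22) with $r=\ell$ gives $n^{-2\beta/(2\beta+1)}$ for every $\beta<\ell$.

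## 5. Optimality of the Iterated Fractal Perturbation

In this section, we show that the rate in (22) cannot be improved near any system. Fix $\mathbf S$ with FIF $f$. For $\xi\in\mathcal H^\beta$ with $\xi(0)=\xi(1)=0$, let $f_\xi$ be the FIF with the same $L_i$ and $s_i$, seed $\xi$, and base $0$. For $0<\rho\le1/2$, define

$$\mathcal F_\rho(\mathbf S)=\big\{(f+f_\xi)\circ\psi:\ \|\xi\|_{\mathcal H^\beta}\le\rho,\ \ \|\psi-\mathrm{id}\|_{\mathcal H^r}\le\rho\big\},$$

where $\psi$ runs through increasing bijections of $I$. By (4), the function $(f+f_\xi)\circ\psi$ is the FIF with

$$\text{maps }\psi^{-1}\circ L_i\circ\psi,\quad\text{scalings }s_i\circ\psi,\quad\text{seed }(u+\xi)\circ\psi,\quad\text{base }p\circ\psi.$$

For small $\rho$, these systems lie in a common class $\Sigma(A')$. They all have the same pressure as $\mathbf S$, because $\lambda_w$ is unchanged and $a_w$ changes by a bounded factor. If the scalings of $\mathbf S$ are constant, as in [16], they remain the same constants.

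The following lemma removes the need for an irregularity assumption on $f$.

**Lemma 7.** *If $\gamma<b$, there is $\xi\in C_c^\infty(0,1)$ such that $f_\xi\notin\mathcal H^b$.*

**Proof.** By (9), some $w\in\mathcal C(\delta)$ has $\lambda_w\gtrsim\delta^\gamma$. For small $\delta$, this gives $\lambda_w/D>(Da_w)^b$. Let $x_0$ be the fixed point of $L_w$.

Consider the points $L_zL_w^k(t_1)$, where $k\ge0$ and $z$ is a nonempty suffix of $w$. They lie in the interiors of the $I_i$, so they differ from $t_1$. They accumulate only at the points $L_z(x_0)$. If $w=vz$, then $L_{zv}$ fixes $L_z(x_0)$, whereas it maps $t_1$ into the interior of some $I_i$. Thus $L_z(x_0)\ne t_1$.

We can therefore choose $\xi$ that vanishes at all these points and has $\xi(t_1)=1$. By (5) and (6),

$$(\lambda_w/D)^k\le|f_\xi(L_w^kt_1)|\le\lambda_w^k.$$

Continuity gives $f_\xi(x_0)=0$. Since $|L_w^kt_1-x_0|\le(Da_w)^k$, we conclude that $f_\xi\notin\mathcal H^b$. □

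**Theorem 3.** *Let $r>1$ and $0<\beta<r$, and consider model (3) with Gaussian noise. For every system $\mathbf S$ and every sufficiently small $\rho>0$, as $n\to\infty$,*

$$\inf_{\tilde m}\ \sup_{m\in\mathcal F_\rho(\mathbf S)}\mathbf E\|\tilde m-m\|^2\ \asymp\ n^{-\frac{2\beta}{2\beta+1}}+n^{-(1-\theta)}.\tag{23}$$

*Here $\theta$ is given by (7), the infimum is over all estimators, and the constants may depend on $\mathbf S$ and $\rho$. The estimator $\hat f$ attains this order whenever $\ell\ge r$ and $M$ bounds the functions in $\mathcal F_\rho(\mathbf S)$.*

**Proof.** The upper bound follows from Theorem 2. For the lower bound, let $H$ be the Hamming distance on $\{0,1\}^\mu$. Assouad's lemma ([2], Theorem 2.12) states that, if laws indexed by neighboring vertices have Kullback–Leibler divergence at most $1$, then every estimator of the vertex has maximal expected Hamming loss at least $c\mu$.

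In our model, the divergence between $m$ and $m'$ is at most $An\|m-m'\|^2/(2\sigma^2)$. Suppose that functions $m_\omega\in\mathcal F_\rho(\mathbf S)$, $\omega\in\{0,1\}^\mu$, satisfy

$$\frac cnH(\omega,\omega')\le\|m_\omega-m_{\omega'}\|^2\le\frac{2\sigma^2}{An}H(\omega,\omega').\tag{24}$$

Replacing an estimator by the nearest $m_\omega$ at most doubles its distance to the true function. Hence the minimax risk is at least $c\mu/n$. We construct one such family for each term of (23).

*Step 1: changing the seed.* Define $Uh=(s_ih)\circ L_i^{-1}$ on $I_i$. By (6),

$$\|U^kh\|^2\le D(1-A^{-1})^{2k}\|h\|^2.$$

Thus $\mathrm{Id}-U$ is invertible on $L^2(I)$. Since $(\mathrm{Id}-U)f_\xi=\xi$, we have $\|f_\xi\|\asymp\|\xi\|$. Fix a nonzero $\chi\in C_c^\infty(0,1)$, let $\mu=\lceil n^{1/(2\beta+1)}\rceil$, and put

$$\xi_\omega(t)=c_0\mu^{-\beta}\sum_{j=1}^\mu\omega_j\chi(\mu t-j+1).$$

For small $c_0$, the functions $m_\omega=f+f_{\xi_\omega}$ belong to $\mathcal F_\rho(\mathbf S)$ and satisfy (24). This gives the first term of (23).

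*Step 2: selecting intervals.* We may now assume that $\theta>1/(2\beta+1)$. Then (8) gives $\gamma<\beta/r<b$, so $g=\gamma$ in (12) and $\theta_*=\theta$. By Lemma 7, after adding an admissible $f_\xi$ if necessary, we may assume that $f\notin\mathcal H^b$. From now on, only $\psi$ will vary.

On the section $\{w:\pi_w\le1/n<\pi_{w^-}\}$, we have $\pi_w\asymp1/n$. By Lemma 1 and (7), the sum of $\pi_w^\theta$ over this section is $\asymp1$. It therefore has $\asymp n^\theta$ elements. By Lemma 3, if $C_3$ is large, at least half of them satisfy $\Pi_w\le C_3/n$. Let $\mathcal W$ be the set of these words. Since $\pi_w\ge c^{|w|}$, their lengths tend to infinity, and so $\max_{\mathcal W}a_w\to0$.

*Step 3: changing the horizontal maps.* For $w\in\mathcal W$, let $w'=w1N$ be obtained by appending the letters $1$ and $N$. Then $a_{w'}\asymp a_w$, $\lambda_{w'}\asymp\lambda_w$, and $\Omega_{w'}\le\Omega_w$. Since $I_{1N}\subset(0,1)$, (6) shows that $I_{w'}$ is at distance at least $ca_w$ from the endpoints of $I_w$. We can thus fix $\chi\in C_c^\infty(0,1)$ whose affine copy $\chi_w$ on $I_w$ equals $1$ on $I_{w'}$ for every $w$.

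Put $\delta_w=c_1a_w^r$. The supports of the $\chi_w$ are disjoint. If $c_1$ is small, then for all choices $0\le y_w\le\delta_w$, the map $\psi=\mathrm{id}+\sum_{\mathcal W}y_w\chi_w$ satisfies $\|\psi-\mathrm{id}\|_{\mathcal H^r}\le\rho$. In particular, it is increasing and preserves each $I_w$.

Consider the continuous function

$$G_w(y)=\int_{I_w}|f(t+y\chi_w(t))-f(t)|^2\,dt,\qquad0\le y\le\delta_w.$$

We have $G_w(0)=0$ and $\int_0^{\delta_w}G_w(y)\,dy\ge\frac12B(f,I_{w'},\delta_w)$. Apply (13) to $w'$ with $\eta=\delta_w/(Da_{w'})\asymp a_w^{r-1}$, and use Lemma 4. For large $n$,

$$\begin{aligned}\max G_w&\ge c\lambda_w^2a_w^{1+2\gamma(r-1)}-C\Omega_w^2a_w^{1+2b(r-1)}\\&\ge c\pi_w-C\Pi_wa_w^{2(b-\alpha)(r-1)}\ge\frac{c_2}n,\end{aligned}$$

uniformly on $\mathcal W$. We may take $c_2\le2\sigma^2/A$. By continuity, there is $y_w$ with $G_w(y_w)=c_2/n$. The functions

$$m_\omega=f\circ\Big(\mathrm{id}+\sum_{w\in\mathcal W}\omega_wy_w\chi_w\Big),\qquad\omega\in\{0,1\}^{\mathcal W},$$

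satisfy $\|m_\omega-m_{\omega'}\|^2=c_2H(\omega,\omega')/n$. This is (24) with $\mu\asymp n^\theta$, and it gives the second term of (23). □

**Example 1.** *Suppose that the $L_i$ are affine and the $s_i$ are constant. Then $\mathcal P(x,y)=\log\sum_i|s_i|^xa_i^y$, and (7) becomes (2). By the equality case of Hölder's inequality in (8), $\theta=1/(1+2r\gamma)$ exactly when $|s_i|=a_i^\gamma$ for all $i$.*

*Take $N=4$, $a_i=1/4$, $s_i=1/2$, $u(t)=\sin2\pi t$, and $p=0$. The FIF is the non-Lipschitz Weierstrass function $\sum_{k\ge0}2^{-k}\sin(2\pi4^kt)$, and $\gamma=1/2$. By Theorem 1, its Nadaraya–Watson risk is at least $cn^{-1/2}$.*

*Table 1 gives local minimax rates for $\beta=2$. The first two rows have the same $\gamma$ and $r$, so these two numbers do not determine the rate. In the last row, the horizontal maps are smooth enough that the seed determines it.*

**Table 1.** Local minimax rates for $a_i=1/4$ and $\beta=2$.

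| $(s_1,s_2,s_3,s_4)$ | $r$ | $\gamma$ | $\theta$ | Rate |
|---|---|---|---|---|
| $(0.5,0.5,0.5,0.5)$ | 3 | $1/2$ | $1/4$ | $n^{-3/4}$ |
| $(0.7,0.7,0.1,0.1)$ | 3 | $1/2$ | $\approx0.216$ | $\approx n^{-0.784}$ |
| $(0.5,0.5,0.5,0.5)$ | 5 | $1/2$ | $1/6$ | $n^{-4/5}$ |

## 6. Conclusions

We have determined the local minimax rate for the FIFs of Definition 1 when the whole generating system is unknown. It is the larger of the classical rate for the seed and a rate for the horizontal maps given by the pressure equations (7). Repeatedly fitting a fractal perturbation attains this rate adaptively. For the irregular functions of Theorem 1, it gains a power of the sample size over kernel smoothing. The gain comes from the iteration, since the proof uses only the boundedness of the initial estimator.

Our results concern random designs and sub-Gaussian noise, with Gaussian noise in the lower bounds. They do not cover the fixed designs and finite-variance errors of [16]. The estimator recovers the function without identifying its system, and it need not be continuous. Its running time is polynomial for fixed $\ell$, but the degree is large, so a practical implementation would need a faster search over codes.
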